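\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\one{\mathbf 1}
\def\E{\mathcal E}
\def\G{\mathcal G}
\def\X{\mathcal X}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Modulus Consensus over Uniformly Strongly Connected Signed Graphs with Bounded Weights:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Altafini's model of opinion formation, an agent moves towards the opinions of its friends and towards the opposites of the opinions of its enemies. Proskurnikov, Matveev and Cao proved that the moduli of all opinions converge to a common value if the time-varying signed graph has bounded weights and is uniformly strongly connected. We give a short, self-contained proof of this theorem. Take the gaps between the largest modulus and the moduli of the individual agents, raise them to a small power and add them up. One path in one time window shows that this bounded sum is multiplied by at least a fixed factor greater than one, up to a vanishing error, so it must tend to zero. The proof needs no sorting of opinions, no nonsmooth calculus and no induction over agents or windows. A separate short argument finds all possible limit opinions, both under the assumptions above and for cut-balanced graphs with locally bounded weights.
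\end{abstract}

\section{Introduction}

Agreement among cooperating agents is usually explained by contraction. Under an averaging protocol the interval spanned by the states never expands, and with bounded weights and uniform connectivity it shrinks to a point \cite{Moreau}. Antagonism removes this explanation. In the model of Altafini \cite{Altafini}, a negative tie attracts an agent to the opposite of its neighbor's opinion, so equal opinions can move apart. The natural outcome is then \emph{modulus consensus}, that is, agreement up to sign. The model and its social background are surveyed in \cite{Tutorial}.

For time-varying graphs, the basic result is the main theorem of Proskurnikov, Matveev and Cao \cite[Theorem~2]{PMC}: bounded weights and uniform strong connectivity imply modulus consensus, however the signs change. The largest modulus is non-increasing, and the difficulty is to show that the other moduli have the same limit.

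The proof in \cite{PMC} rests on six lemmas (Lemmas~8--11, 14 and~15 there). They sort the moduli by a measurable permutation, differentiate the sorted moduli using Danskin's theorem and a measurable selection theorem, and give two estimates over a time window. An induction on the rank follows, with a contradiction argument at each step. Proskurnikov and Cao \cite{PC} later derived the theorem, without the sign-symmetry assumed in \cite{PMC}, from a theory of Laplacian differential inequalities, which also employs the ordering permutation. In discrete time, Z.~Meng \emph{et al.} \cite{ZMeng} follow the influence of an agent of small modulus through consecutive windows, adding one agent per window, until they reach a contradiction. Another discrete-time proof is given in \cite{Liu}. Lifting to a cooperative network of double size \cite{Lifting} does not give the theorem directly, because the lifted graph need not inherit uniform strong connectivity \cite[Remark~2]{PMC}.

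Our main contribution is a proof of the full theorem that dispenses with this agent-by-agent propagation. Let $d_i$ be the gap between the largest modulus and the modulus of agent $i$, where $i=1,\ldots,N$. During one window each agent keeps a fixed fraction of its own gap and acquires a fixed fraction of the gap of each in-neighbor, up to a vanishing error. Shift the gaps one step along a path that leads from the largest gap to a zero gap. The shift duplicates the largest gap and discards only a zero, so it multiplies $\sum_i d_i^p$ by at least $1+1/N$, \emph{whatever the exponent} $p>0$. The fixed fraction costs a factor that tends to $1$ as $p\to0$. For small $p$ the gain exceeds the cost, and the theorem follows by taking an upper limit.

The other time-varying criteria of \cite{PMC} (Theorems~3 and~4 there) concern cut-balanced graphs, and we prove them briefly as well. The same argument separates stability from bipartite consensus for uniformly strongly connected graphs with bounded weights, a question raised in \cite[Remark~2]{PMC}. The proof of the main theorem does not use this second part.

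Sections~\ref{sec.prelim} and~\ref{sec.setup} fix the notation and the model. The results are stated in Section~\ref{sec.main} and proved in Section~\ref{sec.proof}. Section~\ref{sec.concl} identifies the ingredients taken from earlier work.

\section{Preliminaries}\label{sec.prelim}

For vectors and matrices, the modulus $|\cdot|$ and all inequalities are understood entrywise. We write $\|x\|=\max_i|x_i|$ and $\|A\|=\max_i\sum_j|a_{ij}|$, and $\one$ is the vector of ones. A matrix $P$ is \emph{stochastic} if $P\ge0$ and $P\one=\one$. For $a\in\R$ put $a^{\pm}=\max(\pm a,0)$.

\subsection{Signed graphs}

A \emph{time-varying signed graph} on the nodes $1,\ldots,N$ is given by a measurable, locally bounded matrix $A(t)=(a_{ij}(t))\in\R^{N\times N}$, $t\ge0$, with zero diagonal. The entry $a_{ij}$ is the weight of the arc $j\to i$. No relation between the signs of $a_{ij}$ and $a_{ji}$ is assumed. The \emph{Laplacian} $L(t)$ has off-diagonal entries $-a_{ij}(t)$ and diagonal entries $\sum_j|a_{ij}(t)|$.

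\subsection{Connectivity and balance over time}

The graph is \emph{uniformly strongly connected} (USC) if there are $T,\ve>0$ such that, for every $t\ge0$, the arcs $j\to i$ with
\[
\int_t^{t+T}|a_{ij}(s)|\,ds\ge\ve
\]
form a strongly connected graph on all $N$ nodes. We denote this graph by $G_t$.

The graph is \emph{cut-balanced} \cite{HT} if there is $K\ge1$ such that, for every set of nodes $S$ and almost all $t$,
\begin{equation}\label{eq.cut}
\sum_{i\notin S,\,j\in S}|a_{ij}(t)|\le K\sum_{i\in S,\,j\notin S}|a_{ij}(t)|.
\end{equation}

As in \cite{PMC}, the essentially cooperative and essentially competitive pairs are
\[
\E^{\pm}=\Big\{(i,j):\int_0^\infty a_{ij}^{\pm}(t)\,dt=\infty\Big\}.
\]
The \emph{essential graph} $\G$ has an arc $j\to i$ for each $(i,j)\in\E^+\cup\E^-$. A strongly connected component of $\G$ is \emph{structurally balanced} if its nodes can be given signs $\rho_i=\pm1$ so that, within the component, $\rho_i=\rho_j$ for $(i,j)\in\E^+$ and $\rho_i=-\rho_j$ for $(i,j)\in\E^-$. The signs define two hostile camps, one of which may be empty. A component containing a pair from $\E^+\cap\E^-$ is never structurally balanced.

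\section{Problem Setup}\label{sec.setup}

The opinions $x=(x_1,\ldots,x_N)^\top$ of $N\ge2$ agents obey
\begin{equation}\label{eq.proto}
\dot x(t)=-L(t)x(t),\qquad t\ge0,
\end{equation}
that is, $\dot x_i=\sum_j|a_{ij}|(x_j\sgn a_{ij}-x_i)$. Solutions are locally Lipschitz and satisfy \eqref{eq.proto} almost everywhere. The transition matrix is denoted by $\Phi$, so that $x(t)=\Phi(t,s)x(s)$.

\begin{defn}
The protocol \eqref{eq.proto} establishes \emph{modulus consensus} if, for every solution, the moduli $|x_1(t)|,\ldots,|x_N(t)|$ have a common finite limit as $t\to\infty$.
\end{defn}

\begin{defn}
The protocol is \emph{stabilizing} if every solution tends to $0$. It establishes \emph{bipartite consensus} if there are $\rho\in\{\pm1\}^N$ and $v\in\R^N\setminus\{0\}$ such that $x(t)\to\rho\,v^\top x(0)$ for every solution.
\end{defn}

Bipartite consensus is ordinary \emph{consensus} when all $\rho_i$ are equal, and \emph{polarization} otherwise.

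\section{Main Results}\label{sec.main}

\subsection{Modulus consensus over USC graphs}

The first statement is the main theorem of \cite{PMC}. As in \cite{PC}, the assumption $a_{ij}a_{ji}\ge0$ is dropped.

\begin{theorem}\label{thm.usc}
Let $A(\cdot)$ be bounded and let the graph be USC. Then the protocol \eqref{eq.proto} establishes modulus consensus.
\end{theorem}

\subsection{Limit opinions over USC and cut-balanced graphs}

Define the total disagreement of a vector $\xi\in\R^N$ at time $t$ by
\[
D(t,\xi)=\sum_{i,j}\big(a_{ij}^+(t)|\xi_i-\xi_j|+a_{ij}^-(t)|\xi_i+\xi_j|\big).
\]
Let $\X$ be the subspace of all $\xi$ such that $\xi_i=\xi_j$ for $(i,j)\in\E^+$ and $\xi_i=-\xi_j$ for $(i,j)\in\E^-$.

\begin{theorem}\label{thm.limits}
Suppose that either (a) $A(\cdot)$ is bounded and the graph is USC, or (b) the graph is cut-balanced. Then every solution of \eqref{eq.proto} converges and satisfies
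\begin{equation}\label{eq.L1}
\int_0^\infty D(t,x(t))\,dt<\infty.
\end{equation}
The set of limits of all solutions is exactly $\X$.
\end{theorem}

\begin{corollary}\label{cor.types}
Assume (a) or (b).
\begin{enumerate}
\item On a structurally balanced component of $\G$ with signs $\rho_i$, one has $x_i(t)\to\rho_i v^\top x(0)$, where $v\ne0$ depends on the component but not on the solution. These signs are all equal if and only if the component contains no pair from $\E^-$. On every other component, $x_i(t)\to0$.
\item The protocol is stabilizing if and only if no component of $\G$ is structurally balanced.
\item The protocol establishes bipartite consensus if and only if $\G$ is strongly connected and structurally balanced.
\end{enumerate}
In case (a), $\G$ is always strongly connected.
\end{corollary}

Case (b) gives Theorems~3 and~4 and Corollary~3 of \cite{PMC}. The following example falls under case (a) only.

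\emph{Example.} Two agents listen to each other in turns. For $n=0,1,\ldots$, let $a_{12}=1$, $a_{21}=0$ on $[2n,2n+1)$ and $a_{12}=0$, $|a_{21}|=1$ on $[2n+1,2n+2)$. This graph is USC but not cut-balanced. By Corollary~\ref{cor.types}, the protocol establishes consensus if the set $\{t:a_{21}(t)=-1\}$ has finite measure, and is stabilizing otherwise.

\section{Proofs}\label{sec.proof}

Subsection~\ref{subsec.usc} contains the whole proof of Theorem~\ref{thm.usc}. The remaining subsections deal with the limit opinions.

\subsection{Proof of Theorem~\ref{thm.usc}}\label{subsec.usc}

\begin{lemma}\label{lem.major}
If $\|A(s)\|\le R$ on $[t,t+\tau]$, then there is a stochastic matrix $P$ such that
\[
|\Phi(t+\tau,t)|\le P,\quad P\ge e^{-R\tau}\Big(I+\int_t^{t+\tau}|A(s)|\,ds\Big).
\]
\end{lemma}
\begin{IEEEproof}
The matrix $C=RI-L$ satisfies $|C|\ge|A|$ and $|C|\one=R\one$. Since $z(s)=e^{Rs}x(s)$ solves $\dot z=Cz$, Picard iteration gives
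\[
\Phi(t+\tau,t)=e^{-R\tau}\Big(I+\sum_{n\ge1}\int C(s_n)\cdots C(s_1)\,ds\Big),
\]
with the $n$th integral taken over $t<s_1<\dots<s_n<t+\tau$. Let $P$ be the same expression with $|C|$ in place of $C$. Its row sums are $e^{-R\tau}\sum_{n\ge0}(R\tau)^n/n!=1$. The first inequality holds term by term, and the second follows by dropping the terms with $n\ge2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.usc}]
Let $\|A(t)\|\le R$ for all $t$, and put $c=e^{-RT}\min(1,\ve)$. By Lemma~\ref{lem.major}, $M(t)=\|x(t)\|$ is non-increasing, so $\Delta(t)=M(t)-M(t+T)$ is nonnegative and tends to $0$. We must show that the vector of gaps $d(t)=M(t)\one-|x(t)|\ge0$ tends to $0$. Lemma~\ref{lem.major} with $\tau=T$ gives
\[
d(t+T)+\Delta(t)\one=M(t)\one-|x(t+T)|\ge Pd(t).
\]
Hence, if $j=i$ or $j\to i$ is an arc of $G_t$,
\begin{equation}\label{eq.arc}
d_i(t+T)+\Delta(t)\ge c\,d_j(t).
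\end{equation}

Fix $p\in(0,1]$ so small that $\gamma=c^p(1+1/N)>1$, and let $W(t)=\sum_i d_i(t)^p$. We claim that
\begin{equation}\label{eq.key}
W(t+T)+N\Delta(t)^p\ge\gamma W(t).
\end{equation}
This is clear if $d(t)=0$. Otherwise, take a path without repeated nodes in $G_t$ from a node with the largest gap at time $t$ to a node with zero gap; the latter exists by the definition of $M$. Let $j(i)$ be the predecessor of $i$ on this path, and let $j(i)=i$ if $i$ has none. The list $j(1),\ldots,j(N)$ contains the first node of the path twice, omits the last, and contains every other node once. Thus
\[
\sum_i d_{j(i)}(t)^p=W(t)+\max_i d_i(t)^p\ge\Big(1+\frac1N\Big)W(t).
\]
Now raise \eqref{eq.arc} with $j=j(i)$ to the power $p$, use $(\alpha+\beta)^p\le\alpha^p+\beta^p$ and sum over $i$. This proves \eqref{eq.key}.

Since $W\le NM(0)^p$, the number $\ell=\limsup_{t\to\infty}W(t)$ is finite. By \eqref{eq.key}, $\ell\ge\gamma\ell$. Hence $\ell=0$, and $|x_i(t)|\to\lim_{s\to\infty}M(s)$ for every $i$.
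\end{IEEEproof}

\begin{remark}
The path has to lead from an agent of smallest modulus to one of largest modulus, and these may be any two agents. This is where strong connectivity is used. The existence of a root is not enough \cite[Examples~1 and~2]{PMC}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm.limits}}

Fix a solution and put $y=|x|$. For a parameter $q\ge1$ let
\[
V(t)=\max_{w,\sigma}\sum_i w_i\sigma_i x_i(t)\ge0,
\]
where $w$ runs over the rearrangements of $(1,q,\ldots,q^{N-1})$ and $\sigma$ over $\{\pm1\}^N$. As a maximum of finitely many locally Lipschitz functions, $V$ is locally Lipschitz.

For almost every $t>0$, both $V$ and $x$ are differentiable and \eqref{eq.proto} holds. Fix such a $t$ and any maximizing pair $(w,\sigma)$; then $\sigma_ix_i=y_i$ at time $t$. The function $V(s)-\sum_iw_i\sigma_ix_i(s)$ has a minimum at $s=t$, so its derivative vanishes there. Put
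\[
g_{ij}=\sigma_i(x_j\sgn a_{ij}-x_i),\qquad F^{\pm}=\sum_{i,j}w_i|a_{ij}|\,g_{ij}^{\pm}.
\]
Writing $D=D(t,x(t))$ and recalling that $w_i\ge1$, we obtain
\begin{equation}\label{eq.V}
\dot V=F^+-F^-,\quad D\le F^++F^-,\quad g_{ij}\le y_j-y_i.
\end{equation}
The inequalities that we integrate over time below do not contain $(w,\sigma)$, so no measurable choice of this pair is needed.

\emph{Proof of \eqref{eq.L1} in case (a).} Keep the notation of Subsection~\ref{subsec.usc} and put $U=W^{1/p}\ge\|d\|$. Inequality \eqref{eq.key} reads
\[
W(t)\le\gamma^{-1}W(t+T)+(1-\gamma^{-1})\frac{N\Delta(t)^p}{\gamma-1}.
\]
Since $u\mapsto u^{1/p}$ is increasing and convex, $U(t)\le\gamma^{-1}U(t+T)+\kappa\Delta(t)$ for a constant $\kappa$. Integrating over $[0,\tau]$ and using $\int_0^\tau\Delta\,dt\le TM(0)$, we get
\[
(1-\gamma^{-1})\int_0^\tau U\,dt\le T\sup U+\kappa TM(0).
\]
So $U$ is integrable on $[0,\infty)$. Take $q=1$. Since $g_{ij}^+\le d_i\le U$, \eqref{eq.V} gives $D\le2F^+-\dot V\le2NRU-\dot V$, and \eqref{eq.L1} follows.

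\emph{Proof of \eqref{eq.L1} in case (b).} Take $q=2K$. If $y_i>y_j$, then $w_i>w_j$, since otherwise exchanging these two weights would increase the sum. Hence $w_i\ge2Kw_j$. For $r\ge0$ and $S=\{i:y_i>r\}$, every weight inside $S$ is therefore at least $2K$ times every weight outside, and \eqref{eq.cut} yields
\[
\sum_{i\notin S,\,j\in S}w_i|a_{ij}|\le\frac12\sum_{i\in S,\,j\notin S}w_i|a_{ij}|.
\]
A pair $(i,j)$ occurs on the left when $y_i\le r<y_j$ and on the right when $y_j\le r<y_i$. Integration over $r$ gives
\[
\sum_{i,j}w_i|a_{ij}|(y_j-y_i)^+\le\frac12\sum_{i,j}w_i|a_{ij}|(y_j-y_i)^-.
\]
As $g_{ij}\le y_j-y_i$, this implies $F^+\le F^-/2$. By \eqref{eq.V}, $D\le3(F^--F^+)=-3\dot V$, so the integral in \eqref{eq.L1} is at most $3V(0)$.

\emph{The set of limits.} We have $\|L(t)\xi\|\le D(t,\xi)$ for every $\xi$. Thus \eqref{eq.L1} makes $\dot x$ integrable, and $x(t)$ has a limit $x^*$. If $x_i^*\ne x_j^*$, then $|x_i(t)-x_j(t)|$ is eventually bounded away from zero, and \eqref{eq.L1} shows that $(i,j)\notin\E^+$. In the same way, $x_i^*\ne-x_j^*$ implies $(i,j)\notin\E^-$. So $x^*\in\X$.

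Conversely, let $\xi\in\X$. Then $D(\cdot,\xi)$ is integrable, because each of its terms either vanishes or has an integrable coefficient. For $s\ge0$, the solution with $x(s)=\xi$ is defined on all of $[0,\infty)$ and satisfies
\[
x(t)-\xi=-\int_s^t\Phi(t,\theta)L(\theta)\xi\,d\theta.
\]
By Lemma~\ref{lem.major} and local boundedness, $\|\Phi(t,\theta)\|\le1$ for $t\ge\theta$. The limit of this solution is therefore within $\int_s^\infty D(\theta,\xi)\,d\theta$ of $\xi$, and this bound tends to $0$ as $s\to\infty$. The limits of solutions form a linear, hence closed, subspace of $\R^N$, so $\xi$ is one of them.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor.types}}

Let $S$ be the set of nodes reachable in $\G$ from a node $i$, including $i$. No arc of $\G$ leaves $S$, so the left-hand side of \eqref{eq.cut} is integrable. In case (a) this forces $S$ to contain all nodes, since otherwise its integral over each window of length $T$ would be at least $\ve$. In case (b), \eqref{eq.cut} for the complement of $S$ shows that no arc of $\G$ enters $S$. In both cases an arc $j\to i$ implies a path from $i$ to $j$, so no arc joins different strongly connected components.

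The equations defining $\X$ thus split over the components. On one component they force all $|\xi_i|$ to be equal and determine all entries from any one of them. A nonzero solution exists exactly when the component is structurally balanced, and then the solutions are the multiples of its sign vector. By connectivity, this vector is constant exactly when the component contains no pair from $\E^-$.

Hence $\X$ has a basis consisting of the sign vectors of the structurally balanced components, extended by zeros. By Theorem~\ref{thm.limits}, the linear map $x(0)\mapsto\lim_{t\to\infty}x(t)$ has range $\X$, which gives claim~1). The protocol is stabilizing exactly when $\X=\{0\}$, and it establishes bipartite consensus exactly when $\X$ is spanned by one vector from $\{\pm1\}^N$. This gives claims~2) and~3).\hfill$\blacksquare$

\section{Conclusions and related works}\label{sec.concl}

For USC graphs with bounded weights, modulus consensus follows from one comparison lemma and the scalar inequality \eqref{eq.key}. The theorem is due to \cite{PMC}. The step that we have not seen elsewhere is \eqref{eq.key}, with its proof by a shift along a path. It replaces the induction on ranks in \cite{PMC} and the propagation through $N-1$ windows in \cite{ZMeng}. It also avoids the standard inductive lemma that a product of $N-1$ nonnegative irreducible matrices with positive diagonals is positive.

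The other ingredients have precedents. Passing from $L$ to $RI-L$ is the uniformization device from the theory of Markov chains. Domination of $|\Phi|$ by a stochastic matrix was proved, with a different series, by D.~Meng, Z.~Meng and Hong \cite[Theorem~2]{DMeng}, and it is an integral counterpart of the differential inequality in \cite{PC}. Estimates of the type \eqref{eq.arc} occur in \cite{PMC,ZMeng}. Small powers of distances appear in Chazelle's $s$-energy \cite{Chazelle}, a different functional that is used to bound convergence times of averaging systems.

In the proof of Theorem~\ref{thm.limits}, the geometric weights on ordered values are those of Hendrickx and Tsitsiklis \cite{HT}. Writing their sum as a maximum of linear forms handles the signs and the ties together. Integrability of the coupling terms for cut-balanced graphs is known from \cite{PMC,PC}, and the last step of our proof is a form of the perturbation argument in \cite[Lemma~12]{PMC}. Criteria related to case (a) of Corollary~\ref{cor.types} were obtained in \cite{Liu} for exponential convergence in discrete time, with nonzero weights bounded away from zero, and in \cite{DMeng} for recurrent switching among finitely many graphs with a dwell time. Case (a) allows arbitrary bounded measurable weights on a USC graph, but it gives no rate of convergence.

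\begin{thebibliography}{11}

\bibitem{Moreau}
L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004, pp. 3998--4003.

\bibitem{Altafini}
C.~Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~4, pp. 935--946, 2013.

\bibitem{Tutorial}
A.~V. Proskurnikov and R.~Tempo, ``A tutorial on modeling and analysis of dynamic social networks. Part II,'' arXiv:1801.06719, 2018.

\bibitem{PMC}
A.~V. Proskurnikov, A.~Matveev, and M.~Cao, ``Opinion dynamics in social networks with hostile camps: Consensus vs. polarization,'' arXiv:1508.05034, 2015. Statement numbers refer to this version.

\bibitem{PC}
A.~V. Proskurnikov and M.~Cao, ``Differential inequalities in multi-agent coordination and opinion dynamics modeling,'' \emph{Automatica}, vol.~85, 2017; arXiv:1610.03373.

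\bibitem{ZMeng}
Z.~Meng, G.~Shi, K.~H. Johansson, M.~Cao, and Y.~Hong, ``Behaviors of networks with antagonistic interactions and switching topologies,'' \emph{Automatica}, vol.~73, 2016; arXiv:1402.2766.

\bibitem{Liu}
J.~Liu, X.~Chen, T.~Ba\c{s}ar, and M.-A. Belabbas, ``Exponential convergence of the discrete-time Altafini model,'' arXiv:1512.07150, 2015.

\bibitem{Lifting}
J.~M. Hendrickx, ``A lifting approach to models of opinion dynamics with antagonisms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014, pp. 2118--2123.

\bibitem{HT}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, pp. 214--218, 2013; extended version, arXiv:1102.2361.

\bibitem{DMeng}
D.~Meng, Z.~Meng, and Y.~Hong, ``A state transition matrix-based approach to separation of cooperations and antagonisms in opinion dynamics,'' arXiv:1705.04430, 2017.

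\bibitem{Chazelle}
B.~Chazelle, ``A sharp bound on the $s$-energy and its applications to averaging systems,'' arXiv:1802.01207, 2018.

\end{thebibliography}
\end{document}
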